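# Sparse features lose to lazy training on smooth targets: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrini, Cagnetta, Vanden-Eijnden and Wyart derived, from a spectral ansatz, the learning-curve exponents of shallow ReLU networks that interpolate a Gaussian field on the sphere. We replace the ansatz by elementary proofs. One test function gives the saturation lower bound in every training regime. A projection argument and an explicit interpolant give the lazy upper bound. Together they show that lazy training wins throughout the predicted range. The lazy formula turns out to be false in one corner, where we find the correct exponent. In the feature regime our result is partial. We prove the matching mean-square upper bound for even targets that are sufficiently smooth or defined on the circle. For other targets we prove it only outside a vanishing fraction of test inputs.

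## 1 Introduction

A wide network can fit its data by reweighting many nearly fixed neurons, or by moving them into a few selected directions. Petrini et al. [1] compared these *lazy* and *feature* regimes for a Gaussian target of smoothness $\nu_t>0$ on $\mathbb S^{d-1}$. Their Main Result states that the error after $n$ samples decays as $n^{-\beta}$, with

$$
\beta^{\rm LAZY}=\frac{\min\{2(d-1)+4\nu,\,2\nu_t\}}{d-1},\qquad
\beta^{\rm FEATURE}=\frac{\min\{d+2,\,2\nu_t\}}{d-1}.\tag{1.1}
$$

Here $\nu=1/2$ for the neural tangent kernel (NTK) and $\nu=3/2$ for the random feature kernel (RFK).

Their derivation expands the predictor on the circle, extrapolates to all dimensions by assuming that its high modes decorrelate, and checks the lazy case with replicas. They do not claim that it is rigorous, and we know of no complete proof.

### 1.1 Our contribution

We never describe the modes of the predictor. We use only that it has at most $n$ terms and minimizes a norm.

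- We prove both lower bounds in (1.1), for all $d$ and $\nu_t$, by one short argument.
- We prove the lazy upper bound, except for the RFK with $d=2$ and $\nu_t<1/2$. There (1.1) is false and the exponent is $4\nu_t-1$.
- We prove the feature upper bound for even targets when $d=2$ or $2\nu_t\ge d+10/3$.

**We fall short of the full statement for the remaining targets in the feature regime.** For these we locate the mean-square exponent within $1/(d-1)$, and obtain the predicted upper bound outside a set of inputs of measure $O(1/\log n)$. All our upper bounds allow powers of $\log n$, so they determine exponents and not prefactors.

### 1.2 Related work

The lazy argument uses sampling inequalities and the replacement of a rough target by a smooth interpolant, as in Narcowich, Ward and Wendland [2], together with Schaback's doubling trick [3]. The closest results we know are those of Long, Peng and Wu [4] on noiseless kernel regression and of Sanz-Alonso [5] on quasi-uniform designs on the torus. The latter also splits the target at the sampling frequency. Their rates concern Sobolev smoothness above half the dimension, whereas we need random points and every $\nu_t>0$.

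The eigenvalue lower bound is due to Micchelli and Wahba [6]. Our test function is a fooling function in the sense of Bakhvalov [7]. For a constant target and positive weights, the feature exponent appears in the work of Bourgain, Lindenstrauss and Milman on zonotopes [8]. Mao and Xu [9] prove the sharp saturation bound for antipodally quasi-uniform neurons. We need no separation between neurons.

Li, Shi and Zhou [10] bound the error of minimum-norm ReLU interpolants on a ball in terms of the fill distance. Our feature upper bounds use Maurey's sampling method [11] and a Bregman-distance estimate of the kind used by Burger and Osher [12]. On the circle we adapt Hanin's local convexity property [13]. The effect of short gaps on such interpolants was studied in [14].

## 2 Problem and notation

Put $m=d-1\ge1$ and $h=n^{-1/m}$. Let $\tau$ be the uniform probability on the sphere, $\|\cdot\|$ the norm of $L^2(\tau)$, and $H^s$ the Sobolev spaces. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C(\log n)^CB$. Constants depend only on $d$ and the law of the target.

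**Task.** The set $X=\{x_1,\dots,x_n\}$ consists of independent uniform points. The target $f^*$ is independent of $X$. Its spherical-harmonic coefficients are independent centered Gaussians, with variance $c_k$ in degree $k$. As in [1], $c_k=0$ for odd $k\ge3$, and $c_k\asymp k^{-2\nu_t-m}$ for large even $k$. Degree $k$ has multiplicity $\asymp k^{m-1}$. The error of a predictor $f^n$ is

$$\bar\epsilon(n)=\mathbb E\|f^n-f^*\|^2,$$

where $\mathbb E$ averages over $f^*$ at fixed $X$. A statement holds for *typical* $X$ if its probability tends to one.

Set $r=C_0(\log n/n)^{1/m}$. For large $C_0$ and typical $X$, a union bound over a net shows that every cap of radius $r/3$ contains one of the first $\lfloor n/2\rfloor$ points.

**Feature regime.** For a signed measure $\gamma$ write $\Phi\gamma(x)=\int\varphi(x\cdot y)\,d\gamma(y)$, identifying a function $g$ with the measure $g\tau$. Here $\varphi(t)=\sigma(t)=\max\{t,0\}$. The predictor is $f^n=\Phi\gamma^*$, where $\gamma^*$ minimizes $\|\gamma\|_{\rm TV}$ subject to $\Phi\gamma=f^*$ on $X$. As in [1, Assumption 1], $\gamma^*$ has at most $n$ atoms. Any measurable choice of such a minimizer will do.

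**Lazy regime.** Here $\varphi$ is the NTK or the RFK, and $f^n$ is the interpolant $\Phi\gamma$ with $\gamma$ supported on $X$.

**Spectra.** The operator $\Phi$ multiplies harmonics of degree $k$ by a number $\varphi_k$. By [15, Appendix D] and [16], $\varphi_k=0$ for odd $k\ge3$, while for all other $k$

$$
|\varphi_k|\asymp(1+k)^{-\alpha},\qquad
\alpha=m+1\ \text{(NTK)},\quad m+3\ \text{(RFK)},\quad \tfrac{m+3}{2}\ \text{(feature)}.
$$

Both formulas in (1.1) therefore read $\beta=2\min\{\alpha,\nu_t\}/m$.

Split $f^*=f_0+u$, where $f_0$ contains the degrees $k\le1/h$. Then $u$ is even, and summing variances gives

$$
\mathbb E\,u(x)^2\lesssim h^{2\nu_t},\qquad
h^{2\alpha}\,\mathbb E\|\Phi^{-1}f_0\|^2\lesssim h^{2\alpha}\sum_{1\le k\le1/h}k^{2\alpha-2\nu_t-1}\lessapprox n^{-\beta}.\tag{2.1}
$$

## 3 Asymptotic analysis of generalization

**Main result.** *For typical $X$ the following hold.*

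**(a)** *In every regime, $\bar\epsilon(n)\gtrsim n^{-\beta}$.*

**(b)** *In the lazy regime $\bar\epsilon(n)\lessapprox n^{-\beta}$, except for the RFK with $d=2$ and $\nu_t<1/2$. In that case $n^{1-4\nu_t}\lessapprox\bar\epsilon(n)\lessapprox n^{1-4\nu_t}$.*

**(c)** *In the feature regime $\bar\epsilon(n)\lessapprox n^{-\beta+1/m}$. Moreover, there is a set $S$, depending on $X$ and $f^*$, with*

$$\tau(S)\lesssim1/\log n,\qquad \mathbb E\int_{S^c}(f^n-f^*)^2\,d\tau\lessapprox n^{-\beta}.$$

**(d)** *In the feature regime $\bar\epsilon(n)\lessapprox n^{-\beta}$ if $c_1=0$ and either $d=2$ or $2\nu_t\ge d+10/3$.*

Parts (a) and (b) already show that lazy training has the better exponent wherever (1.1) predicts it. This is the range $2\nu_t>d+2$, with $d\ge3$ in the case of the NTK.

**Strategy.** For the lower bound we test the error against a function that vanishes at the centers of the predictor. For the upper bounds we compare the predictor with an explicit interpolant of small norm.

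**Two basic estimates.** For a smooth even function $w$ and any finite signed measure $\mu$,

$$\Big|\int w\,d\mu\Big|=|\langle\Phi^{-1}w,\Phi\mu\rangle|\lesssim\|w\|_{H^\alpha}\|\Phi\mu\|.\tag{3.1}$$

Fix a smooth $\kappa\ge0$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $M_t$ be the averaging operator with kernel proportional to $\kappa(\operatorname{dist}(x,y)/t)$. It is self-adjoint, preserves parity, and contracts $L^2$ and $L^\infty$. Its eigenvalue in degree $k$ is $1-O(\min\{1,k^2t^2\})$. The $j$-th derivatives of its kernel are $O(t^{-m-j})$, so Schur's test and interpolation give

$$\|M_tw\|_{H^\alpha}\lesssim t^{-\alpha}\|w\|.\tag{3.2}$$

**Lower bounds: proof of (a).** No predictor beats the conditional mean of $f^*$ given the data. By Gaussianity, this mean lies in an $n$-dimensional space determined by $X$. Its error is thus at least the sum of all covariance eigenvalues except the largest $n$. At least $2n$ eigenvalues are $\gtrsim h^{2\nu_t+m}$, so $\bar\epsilon(n)\gtrsim h^{2\nu_t}$. This settles the case $\nu_t\le\alpha$.

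If $\nu_t>\alpha$, then $g=\Phi^{-1}f^*$ satisfies $\mathbb E\|g\|^2<\infty$. Fix an even harmonic $Y$ with $\mathbb E\langle g,Y\rangle^2>0$. Write $f^n=\Phi\gamma$, where $\gamma$ has at most $n$ atoms $y_j$. For a small constant $\varepsilon$, let $U$ be the union of the caps of radius $t=\varepsilon h$ around the points $\pm y_j$, and set

$$w=M_t(Y\mathbf 1_{U^c}).$$

This even function vanishes at every $y_j$, so $\int w\,d\gamma=0$. Also $\|w-Y\|\lesssim\tau(U)^{1/2}+t^2\lesssim\varepsilon^{1/2}$. Applying (3.1) and (3.2) with $\mu=\gamma-g\tau$ gives

$$|\langle g,Y\rangle|\lesssim(\varepsilon h)^{-\alpha}\|f^n-f^*\|+\varepsilon^{1/2}\|g\|.$$

Take root mean squares, and choose $\varepsilon$ small enough to absorb the last term. Then $\bar\epsilon(n)\gtrsim h^{2\alpha}$. ∎

**Lazy regime: proof of (b).** Appendix B constructs the following interpolant from bumps or, on the circle, from piecewise polynomials.

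**Proposition 1.** *Let $s\in\{\frac{m+1}2,\frac{m+3}2\}$. For typical $X$ there is an even function $v$, equal to $u$ on $X$, with*

$$\mathbb E\big[\|v\|^2+h^{2s}\|v\|_{H^s}^2\big]\lessapprox h^{2\nu_t}.$$

*If $m=1$, $s=2$ and $\nu_t<1/2$, the right side is replaced by $n^{1-4\nu_t}$.*

Take $s=\alpha/2$. The reproducing kernel Hilbert space $\mathcal H$ of $\varphi$ consists of the even $H^s$ functions plus the linear ones, with a norm equivalent to that of $H^s$. Kernel interpolation $I$ is an orthogonal projection in $\mathcal H$. Since $f-If$ vanishes on $X$, the sampling inequality of Appendix A gives

$$\|f-If\|\lesssim r^s\|f-If\|_{\mathcal H}\le r^s\|f\|_{\mathcal H}\qquad(f\in\mathcal H).$$

For the low modes put $e_0=f_0-If_0$. By orthogonality,

$$\|e_0\|^2\lesssim r^{2s}\|e_0\|_{\mathcal H}^2=r^{2s}\langle e_0,f_0\rangle_{\mathcal H}=r^{\alpha}\langle e_0,\Phi^{-1}f_0\rangle,$$

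so $\|e_0\|\lesssim r^\alpha\|\Phi^{-1}f_0\|$. For the high modes, $Iu=Iv$ gives

$$\|u-Iu\|\lesssim\|u\|+\|v\|+r^s\|v\|_{H^s}.$$

Now (2.1) and Proposition 1 give the upper bounds in (b). The exceptional lower bound comes from the closest pair of training points and is proved in Appendix C. ∎

**Feature regime: proof of (c).** For typical $X$ there is a measure $\gamma_0$ with $\Phi\gamma_0=f^*$ on $X$ and

$$\mathbb E\big[\|\Phi\gamma_0-f^*\|^2+h^{2\alpha}\|\gamma_0\|_{\rm TV}^2\big]\lessapprox n^{-\beta}.\tag{3.3}$$

For $m\ge2$ take $\gamma_0=\Phi^{-1}(f_0+v)$, using Proposition 1 with $s=\alpha$. The case $m=1$ is treated at the end of Appendix B.

It remains to bound networks that vanish on $X$. Let $B_x=\{\theta\in\mathbb S^{d-1}:|\theta\cdot x|\le r\}$, and let $\bar\mu$ denote the even part of a measure $\mu$. Appendix D proves the following.

**Proposition 2.** *For typical $X$, every $e=\Phi\mu$ that vanishes on $X$ has two properties.*

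*(i) If $\bar\mu=D\lambda$ for a function $D$ and a positive measure $\lambda$ with $\sup_x\lambda(B_x)\le1$, then*

$$\|e\|^2\lesssim\frac{r^2\log^3n}{n}\int D^2\,d\lambda.$$

*(ii) Outside a set of measure $O(1/\log n)$, we have $|e|\lessapprox h^\alpha\|\mu\|_{\rm TV}$.*

Apply this to $\mu=\gamma^*-\gamma_0$. Minimality gives $\|\mu\|_{\rm TV}\le2\|\gamma_0\|_{\rm TV}$. With $\lambda=|\bar\mu|/\|\bar\mu\|_{\rm TV}$, part (i) yields $\|e\|^2\lessapprox h^{2\alpha-1}\|\gamma_0\|_{\rm TV}^2$. By (3.3), this proves the first claim of (c), and part (ii) proves the second. ∎

Part (d) removes the lost factor $1/h$. For smooth even targets, minimality keeps the mass of $\gamma^*$ spread out, which permits a better choice of $\lambda$ (Appendix E). On the circle, it makes the predictor locally convex or concave, up to a small correction (Appendix F).

## 4 Conclusion

The advantage of lazy training on smooth isotropic targets needs no hypothesis on the distribution of the learned neurons. No choice of $n$ ReLU neurons and weights achieves an error of smaller order than $n^{-(d+2)/(d-1)}$, while kernel interpolation can do better.

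The lazy exponents are now determined in all cases. In particular, the RFK error on the circle diverges when $\nu_t<1/4$. We have not proved the sharp mean-square upper bound in the feature regime when $c_1>0$, or when $d\ge3$ and $2\nu_t<d+10/3$. By (c), any excess error there must concentrate on a vanishing fraction of the sphere.

## A The sampling inequality

We show that $\|f\|\lesssim r^s\|f\|_{H^s}$ when $s>m/2$ and the zeros of $f$ are $r$-dense.

Let $B$ be the unit ball of $\mathbb R^m$. Let $|\cdot|_s$ be the top-order Sobolev seminorm on $B$, in Slobodeckij's double-integral form when $s$ is fractional. For some $j$, every $f$ whose zeros are $1/j$-dense in $B$ satisfies $\|f\|_{L^2(B)}\le j|f|_s$. Otherwise, counterexamples $f_j$ of unit $L^2$ norm would be bounded in $H^s(B)$. Since $s>m/2$, a subsequence would converge uniformly. Its limit would have norm one and vanish everywhere, which is impossible.

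Rescale this inequality to balls of radius $Cr$, and sum its square over a cover of bounded overlap in a finite atlas. ∎

## B Proof of Proposition 1

Since $u$ is even, we identify antipodal points.

**The case $m\ge2$.** Let $\delta_i\le\rho_i$ be the distances from $x_i$ to its nearest and second nearest neighbors, both capped at $h$. In normal coordinates $\xi$ centered at $x_i$, let $\chi_i=\kappa(2|\xi|/\rho_i)$. If the nearest neighbor $y$ has $|y|<\rho_i/2$, multiply $\chi_i$ by $1-\xi\cdot y/|y|^2$. Then $v=\sum_iu(x_i)\chi_i$ interpolates $u$. By scaling, for $q\in\{0,s\}$,

$$h^{2q}\|\chi_i\|_{H^q}^2\lesssim h^{2q}(\rho_i/\delta_i)^2\rho_i^{m-2q}\le h^{m+3}\delta_i^{-2}\rho_i^{-1}.$$

At most two of the $\chi_i$ are nonzero at any point. Indeed, among three, the center with the largest $\rho_i$ would have two neighbors at distance less than $\rho_i$. The integral forms of the Sobolev norms therefore give $\|v\|_{H^q}^2\lesssim\sum_iu(x_i)^2\|\chi_i\|_{H^q}^2$. By (2.1), it suffices to show that $\sum_i\delta_i^{-2}\rho_i^{-1}\lessapprox nh^{-3}$.

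For $t\le t'\le2h$, a union bound over the neighbors gives

$$\mathbb P(\delta_i<t,\ \rho_i<t')\lesssim(t/h)^m(t'/h)^m.$$

Summing over dyadic $t,t'$ shows that $\delta_i^{-2}\rho_i^{-1}\mathbf 1_{\delta_i\ge n^{-3}}$ has mean $O(h^{-3}\log n)$. Typically all $\delta_i\ge n^{-3}$, so Markov's inequality finishes this case.

**The case $m=1$.** Now $h=1/n$. Order the points on $\mathbb R/\pi\mathbb Z$, and let $\delta_i$ be the successive gaps. One gap has density $O(n)$, and two distinct gaps have joint density $O(n^2)$. Hence typically $\delta_{\min}\ge n^{-2}/\log n$ and, by Markov's inequality,

$$\sum_i\frac1{\delta_i}\lessapprox n^2,\qquad\sum_i\Big(\frac1{\delta_i\delta_{i+1}}+\frac1{\delta_{i-1}\delta_{i+1}}\Big)\lessapprox n^3.\tag{B.1}$$

Let $v_1$ be the piecewise linear interpolant of $u$, with slopes $q_i$. By (2.1), $\mathbb E\|v_1\|^2\lesssim h^{2\nu_t}$ and $\mathbb E\|v_1'\|^2\lesssim h^{2\nu_t}\sum_i\delta_i^{-1}$. This proves the case $s=1$.

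For $s=2$, let $v$ be the $C^1$ piecewise cubic interpolant whose derivative at each node is the slope of the shorter adjacent gap. At that node, the slope mismatch occurs only on the longer gap. Scaling each cubic to a unit interval gives

$$\|v''\|^2\lesssim\sum_i\frac{q_i^2+q_{i+1}^2}{\delta_i+\delta_{i+1}},\qquad\|v-v_1\|\lesssim r^2\|v''\|.$$

Furthermore,

$$\mathbb Eq_i^2\lesssim\delta_i^{-2}\sum_{k>n}k^{-2\nu_t-1}\min\{1,k^2\delta_i^2\}\lesssim W/\delta_i,$$

where $W=h^{2\nu_t-1}$ if $\nu_t\ge1/2$, and $W=\delta_{\min}^{2\nu_t-1}$ otherwise. Thus $\mathbb E\|v''\|^2\lesssim W\sum_i(\delta_i\delta_{i+1})^{-1}\lessapprox Wn^3$. The quantity in Proposition 1 is therefore $\lessapprox Wh$, which is the claimed bound in both cases. ∎

**Proof of (3.3) for $m=1$.** Take $\gamma_0=\Phi^{-1}(f_0+v_1)$. Applying $1+\partial_x^2$ to $\sigma(\cos x)$ gives unit masses at $\pm\pi/2$. Hence $\Phi^{-1}v_1$ is a constant multiple of $v_1''+v_1$, rotated by a quarter turn. Its total variation is $\lesssim\|v_1\|+\sum_i|q_i|$, whose root mean square is $\lessapprox h^{\nu_t-2}$ by (B.1). Since $\alpha=2$, (3.3) follows from (2.1). ∎

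## C The exceptional case in $d=2$

Consider the RFK with $m=1$ and $\nu_t<1/2$, and put $F=Iu$. Typically two training points $x,y$ lie at distance $\delta\le n^{-2}\log n$. The even frequencies in $[1/\delta,2/\delta]$ give $\mathbb E(u(x)-u(y))^2\gtrsim\delta^{2\nu_t}$. By the mean value theorem,

$$n^{4-4\nu_t}\lessapprox\mathbb E\|F'\|_\infty^2.$$

Since $\|F\|_{\mathcal H}\le\|v\|_{\mathcal H}$, Proposition 1 gives $\mathbb E\|F''\|^2\lessapprox n^{5-4\nu_t}$. Periodic functions satisfy

$$\|F'\|_\infty^2\lesssim\|F'\|\,\|F''\|\le\|F\|^{1/2}\|F''\|^{3/2}.$$

Hölder's inequality now yields

$$n^{4-4\nu_t}\lessapprox(\mathbb E\|F\|^2)^{1/4}\,(n^{5-4\nu_t})^{3/4},$$

that is, $n^{1-4\nu_t}\lessapprox\mathbb E\|F\|^2$. Finally, $f^*-f^n=e_0+u-F$, and $\mathbb E\|e_0+u\|^2\lessapprox n^{-2\nu_t}$ is smaller by a power of $n$. ∎

## D Proof of Proposition 2

**Localizing the neurons.** Every $x$ lies in the cone generated by the points of the first half-sample within distance $r$ of $x$. Otherwise, some open hemisphere would contain $x$ and none of these points. But such a hemisphere contains a cap of radius $r/3$ within distance $r$ of $x$.

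We can therefore write $x=\sum_ia_i(x)x_i$ using only these points, with measurable $a_i\ge0$ determined by the first half-sample. Taking the scalar product with $x$ shows that $\sum_ia_i\le2$. Define

$$\psi_\theta(x)=\sigma(\theta\cdot x)-\sum_ia_i(x)\sigma(\theta\cdot x_i).$$

As a function of $\theta\in\mathbb R^d$, this is positively homogeneous and $3$-Lipschitz. It is also even, since $\sigma(t)-\sigma(-t)=t$. For a unit vector $\theta\notin B_x$, all the scalar products involved have the same sign, so $\psi_\theta(x)=0$. Since $e$ vanishes on $X$, we obtain

$$|\psi_\theta(x)|\le4r\mathbf 1_{B_x}(\theta)\quad(|\theta|=1),\qquad e=\int\psi_\theta\,d\mu=\int\psi_\theta\,d\bar\mu.\tag{D.1}$$

**Using the second half-sample.** Let $\tau'$ be its empirical measure. Since $nr\gtrsim\log n$, Chernoff's bound on an $r$-net shows that typically $\sup_\theta(\tau+\tau')(B_\theta)\lesssim r$.

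For $J\le n$, let $\mathcal F_J$ consist of the sums $\sum_{j\le J}\pm\psi_{\theta_j}$ with $|\theta_j|\le n^2$. Rounding the $\theta_j$ gives a uniform $1/2$-net of $\mathcal F_J$ with at most $n^{CJ}$ elements $\tilde F$. For a fixed set $E$, Chernoff's bound gives $\mathbb P(\tau'(E)<\tau(E)/2)\le\exp(-n\tau(E)/16)$. Apply this to all the sets $\{|\tilde F|>5/2\}$. Typically, for all $J\le n$ and $F\in\mathcal F_J$,

$$\tau(|F|>3)\le2\tau'(|F|>2)+CJ\log n/n.$$

Since $e=0$ on the support of $\tau'$, it follows for every $t>0$ that

$$\tau(|e|>5t)\lesssim(\tau+\tau')(|F-e/t|>2)+J\log n/n.\tag{D.2}$$

This is trivially true for $J>n$ as well. We now fix $X$ and $\mu$, and choose $F$ at random.

**Part (i).** Normalize so that $16r^2\int D^2d\lambda=1$. Then $|e|\le1$ by (D.1) and Cauchy–Schwarz.

Fix $0<t\le1$. The region $|D|\le t/(4r)$ contributes at most $t$ to $e(x)$. Let $V$ be the integral of $D^2d\lambda$ over the remaining region. If $V=0$, then $|e|\le t$. Otherwise, draw $\theta$ from $D^2\lambda/V$ on that region and put $Z=V\psi_\theta/D(\theta)$. At each $x$, this variable has mean within $t$ of $e(x)$, second moment at most $1$, and absolute value at most $1/t$.

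Let $tF$ be the average of $J=\lceil4t^{-2}\log n\rceil$ independent copies of $Z$. The coefficients of $F$ are at most $1/(4r)\le n^2$, so (D.2) applies. By Bernstein's inequality, $|F(x)-e(x)/t|>2$ has probability at most $2/n$. Averaging (D.2) over $F$ gives

$$\tau(|e|>5t)\lesssim\frac{\log^2n}{nt^2}.$$

Integrate against $t\,dt$ on $[1/n,1]$, and use the bound $1$ for smaller $t$. This gives $\|e\|^2\lesssim\log^3n/n$.

**Part (ii).** Normalize $\|\mu\|_{\rm TV}=1$. Take $J=\lfloor n/\log^2n\rfloor$ and $t^2=r^3\log n/J$, so that $t\lessapprox h^\alpha$. Let $tF$ be the average of $J$ independent terms $\pm\psi_\theta$, with $\theta$ drawn from $|\mu|$ and the sign taken from $\mu$. The coefficients of $F$ are $1/(Jt)\le n^2$.

By (D.1), the mean of $\int(F-e/t)^2\,d(\tau+\tau')$ is $\lesssim r^3/(Jt^2)=1/\log n$. Chebyshev's inequality and (D.2) give $\tau(|e|>5t)\lesssim1/\log n$. ∎

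## E Proof of (d) for smooth targets

The hypotheses say that $g=\Phi^{-1}f^*$ is even and $\nu_t\ge\alpha+2/3$. Put $R=h\log^4n$ and $\ell=R^{3/4}$, so that $r\le R\le\ell$ for large $n$. Then

$$\mathbb E\|g\|^2\lesssim1,\qquad\mathbb E\|g-M_\ell g\|^2\lesssim\sum_{k\ge1}k^{-7/3}\min\{1,k^4\ell^4\}\lesssim R.\tag{E.1}$$

Let $\mu=\gamma^*-g\tau$ and $e=\Phi\mu=f^n-f^*$. Let $\gamma$ be the even part of $\gamma^*$. Minimality gives $\|\gamma\|_{\rm TV}\le\int|g|\,d\tau$.

**Splitting the mass.** Set $\zeta=M_\ell\operatorname{sign}g$ and write $|\gamma|=\zeta\gamma+\omega$. Since $|\zeta|\le1$, the measure $\omega$ is positive. By (3.1) and (3.2), its mass $\Delta$ satisfies

$$\Delta\le\langle\operatorname{sign}g,\,g-M_\ell g\rangle-\int\zeta\,d\mu\lesssim\|g-M_\ell g\|+\ell^{-\alpha}\|e\|.$$

Let $G=M_R(\zeta\gamma)$. The $j$-th derivatives of $\zeta$ are $O(R^{-j})$, so the proof of (3.2) also gives $\|\zeta M_Rw\|_{H^\alpha}\lesssim R^{-\alpha}\|w\|$. For even $w$,

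$$\langle G,w\rangle=\langle g,\zeta M_Rw\rangle+\int\zeta M_Rw\,d\mu.$$

As $G$ is even, (3.1) implies $\|G\|\lesssim\|g\|+R^{-\alpha}\|e\|$.

**Choosing $\lambda$.** Partition the sphere into cells $Q$ of diameter at most $R/2$ and measure $\gtrsim R^m$. The kernel of $M_R$ is $\gtrsim R^{-m}$ on $Q\times Q$, so $|\gamma|(Q)\lesssim\int_QM_R|\gamma|\,d\tau$. Consequently

$$|\bar\mu|(Q)\lesssim\int_Q(|G|+|g|)\,d\tau+\omega_Q,\qquad\omega_Q:=\int_QM_R\omega\,d\tau,$$

and $\sum_Q\omega_Q=\Delta$. On each cell with $|\bar\mu|(Q)>0$, let $\lambda$ be $|\bar\mu|$ rescaled to have mass

$$\lambda(Q)=c\big(\tau(Q)/R+\omega_Q/\Delta\big),$$

omitting the second term if $\Delta=0$. The cells meeting a band $B_x$ have total measure $O(R)$. Hence $\lambda(B_x)\le1$ for a small constant $c$. By Cauchy–Schwarz on each cell,

$$
\begin{aligned}
\int D^2d\lambda=\sum_Q\frac{|\bar\mu|(Q)^2}{\lambda(Q)}
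&\lesssim R(\|G\|^2+\|g\|^2)+\Delta^2\\
&\lesssim R\|g\|^2+\|g-M_\ell g\|^2+R^{1-2\alpha}\|e\|^2.
\end{aligned}
$$

The last step uses $\ell^{-2\alpha}\le R^{1-2\alpha}$, which holds because $\alpha\ge2$.

Insert this into Proposition 2(i). The coefficient of $\|e\|^2$ on the right is $\lesssim\log^3n/(nR^m)\le1/\log n$, so that term can be absorbed. By (E.1), $\mathbb E\|e\|^2\lessapprox r^2R/n\lessapprox h^{m+3}=n^{-\beta}$. ∎

## F Proof of (d) in $d=2$

Write $\gamma^*=\sum_jw_j\delta_{\theta_j}$, so that

$$f^n(x)=\tfrac12\sum_jw_j|\theta_j\cdot x|+b\cdot x,\qquad b=\tfrac12\sum_jw_j\theta_j.$$

**Two small quantities.** Since $f^*$ is even, $b\cdot x$ is the odd part of $f^n-f^*$. Hence $|b|\lesssim\|f^n-f^*\|_{L^1}$. By (D.1), $\|f^n-\Phi\gamma_0\|_{L^1}\lesssim r^2\|\gamma_0\|_{\rm TV}$. Thus (3.3) gives $\mathbb E|b|^2\lessapprox n^{-\beta}$.

Let $\eta$ be the supremum, over arcs of length $3r$, of the uniform distance on the arc from $f^*$ to the linear functions. We use the Salem–Zygmund bound [17]: a stationary centered Gaussian trigonometric polynomial of degree at most $2K$ and pointwise variance $V$ has mean squared supremum $O(V\log2K)$.

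The part of $f^*$ with degrees in $[K,2K)$ has $V\lesssim K^{-2\nu_t}$. By Taylor's formula and Bernstein's derivative inequality, it contributes to $\eta$ at most $C\min\{1,K^2r^2\}$ times its supremum. The constant term contributes $O(r^2)$ times its size. Summing over dyadic $K$ gives $\mathbb E\eta^2\lessapprox n^{-\beta}$.

**A dual certificate.** The least total variation needed to fit a data vector is a norm on $\mathbb R^n$. A supporting functional $(\xi_i)$ at the observed data gives a function $p(\theta)=\sum_i\xi_i\sigma(\theta\cdot x_i)$ with $|p|\le1$ and $p(\theta_j)=\operatorname{sign}w_j$.

Write $p=\bar p+z\cdot\theta$ with $\bar p$ even. From $2z\cdot\theta=p(\theta)-p(-\theta)$ we get $|z|\le1$ and $w_j\,z\cdot\theta_j\ge0$. Therefore

$$\sum_j|w_j|\,|z\cdot\theta_j|=2z\cdot b\le2|b|.$$

Let $F$ be the sum of the terms $\frac12w_j|\theta_j\cdot x|$ with $|z\cdot\theta_j|\le1/2$. Then $\|F-f^n\|_\infty\le3|b|$, and each retained term satisfies $\operatorname{sign}(w_j)\,\bar p(\theta_j)\ge1/2$.

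**Local convexity.** Label $\pm\theta$ by the position $x\perp\theta$ of its kink in $\mathbb R/\pi\mathbb Z$, and use the gaps $\delta_i\le r$ of Appendix B.

Suppose $F$ has a positive kink $\theta_j$ inside a gap. On the corresponding arc, $p$ is linear and attains its maximum $1$ at the interior point $\theta_j$. So $p(\theta)=\theta_j\cdot\theta$ there, and $\bar p\ge1/2-2r>0$ on the closed gap. In the same way, an interior negative kink forces $\bar p<0$ on its closed gap. Hence $F$ has no negative kink in the given closed gap or inside either neighbor. Its homogeneous extension, restricted to a tangent line, is thus convex across these three gaps.

Subtract a linear function within $\eta$ of $f^*$ on these gaps. The result is convex and is $O(\eta+|b|)$ at the four nodes. On the middle gap it lies below its own chord and above the extended chord of the longer neighbor. Therefore, on gap $i$,

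$$|F-f^*|\lesssim(\eta+|b|)\Big(1+\frac{\delta_i}{\sqrt{\delta_{i-1}\delta_{i+1}}}\Big).$$

The case of a negative kink is symmetric. On a gap with no interior kink, $F$ is linear and the bound is immediate. Squaring, integrating and using (B.1) gives

$$\|f^n-f^*\|^2\lesssim(\eta+|b|)^2\Big(1+r^3\sum_i\frac1{\delta_{i-1}\delta_{i+1}}\Big)\lessapprox(\eta+|b|)^2.$$

Averaging over $f^*$ completes the proof. ∎
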